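\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Concavity of Multi-Item Auction Prices in the Number of Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Vickrey--Clarke--Groves auction of $K$ units of several different goods to $n>K$ unit-demand bidders with i.i.d.\ integrable value vectors. Each price is distributed as a mixture of order statistics, with a mixing law that does not depend on $n$. We deduce that expected revenue is concave in $n$ for all supplies if and only if the same is true with a continuum of bidders. Every expected price is concave in $n$ if the value vector has a log-concave density, or if its coordinates are independent and continuous with both monotone hazard rate (MHR) and monotone reverse hazard rate (MRHR). MHR alone suffices for one good but fails for two, even with i.i.d.\ coordinates. For nonnegative values satisfying either sufficient condition, revenue with reserve prices is concave once each reserve is exceeded with probability at least $2K/n$. Under the same assumptions, $2K+1$ extra bidders are worth at least as much as any choice of reserves, and two suffice if $n\ge 6K+5$.
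\end{abstract}

\section{Introduction}

This paper determines when competition has diminishing returns in an auction of different goods to unit-demand bidders.

With one good, the price is an order statistic. \cite{watt} shows that its expectation is concave in the number of bidders under MHR, and extends this to second-price auctions with a moderate reserve. \cite{drs} prove diminishing returns for regular distributions in matroid markets, where each bidder still has a single value. With different goods, prices are dual variables of a random assignment problem, and a new bidder may raise the price of one good through a chain of reassignments involving all the others.

We show that these prices can nevertheless be reduced to order statistics. Our starting point is a Dirichlet law for random assignment found by \cite{xu} in the study of Euclidean matching. The reduction gives an exact criterion for concavity (Theorem~\ref{thm:char}) and sufficient conditions that allow correlation across goods (Theorem~\ref{thm:main}). Proposition~\ref{prop:sharp} shows the limits of these conditions. Section~\ref{sec:app} treats reserve prices and proves a Bulow--Klemperer inequality for correlated values, with the best reserves as the benchmark.

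\section{Mathematical Preliminaries}

There are $m$ goods, with $k_j\ge1$ units of good $j$ and $K=|k|$ units in all, where $|\cdot|$ denotes the sum of the coordinates. Each of $n$ bidders can use at most one unit. Their value vectors $V_1,\dots,V_n$ are independent copies of a vector $v$ with distribution $F$ on $\R^m$ and marginals $F_j$. We always assume $M:=\E\|v\|_\infty<\infty$. Receiving nothing is option $0$, with value $v_0=0$ and price $p_0=0$.

Let $W_n(k)$ be the largest total value of an assignment that gives out exactly $k_j$ units of each good $j$. The Vickrey--Clarke--Groves (VCG) auction selects an optimal assignment and charges each winner the loss that she imposes on the others. By \cite{leonard}, for $n>K$ every winner of good $j$ pays its lowest Walrasian price,\footnote{The result is usually stated for nonnegative values. Adding a constant to all realized values for goods shifts both the payment and \eqref{eq:price} by that constant, so the sign is immaterial. Allowing negative values lets us cover procurement.}
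\begin{equation}\label{eq:price}
p_{j,n}=W_n(k+e_j)-W_n(k).
\end{equation}
We write $\mu_{j,n}=\E p_{j,n}$ for the expected price and $R_n=\sum_j k_j\mu_{j,n}$ for the expected revenue.

A distribution on $\R$ has \emph{MHR} if its reliability function is log-concave, and \emph{MRHR} if its distribution function is log-concave. We call $F$ \emph{tie-free} if $v_j-v_l$ has no atoms for $0\le j<l\le m$. The \emph{demand} for option $j$ at prices $p\in\R^m$ is
\[ q_j(p)=\Pr\left(v_j-p_j>v_l-p_l\text{ for all }l\ne j\right), \]
and $q=(q_1,\dots,q_m)$. A tie-free $F$ has \emph{log-concave demand} if $q_1,\dots,q_m$ are log-concave on $\R^m$. It has \emph{regular demand} if $1/q_1,\dots,1/q_m$ are convex, with the value $+\infty$ allowed. The first property implies the second. For $m=1$ they are MHR and the regularity condition of \cite{myerson}.

Parts (a) and (c) of the next lemma are due to \cite{cn}. Part (b) uses a device of \cite{savits}, and its hypothesis appears in the oligopoly model of \cite{quint}.

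\begin{lemma}\label{lem:demand}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $F$ has a log-concave density, it has log-concave demand.
\item If $v_1,\dots,v_m$ are independent and each $F_j$ is continuous with MHR and MRHR, then $F$ has log-concave demand.
\item If $F$ has a density $f$ such that $f^{-1/(m+1)}$ is convex, it has regular demand.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $q_j(p)=\Pr(v\in p+C_j)$ for a fixed convex cone $C_j$. For convex sets $A,A'$ of positive probability, the probability of $(1-\lambda)A+\lambda A'$ is at least the weighted geometric mean of their probabilities in case (a) \citep{prekopa}. It is at least their weighted harmonic mean in case (c) \citep{borell}. This proves (a) and (c).

In case (b), the inverse $\psi$ of the convex function $-\log(1-F_j)$ is concave on $(0,\infty)$, and it maps a standard exponential variable to a copy of $v_j$. Hence
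\[ q_j(p)=\int_0^\infty e^{-y}\,\mathbf 1\{\psi(y)>p_j\}\prod_{l\ne 0,j}F_l\big(\psi(y)-p_j+p_l\big)\dd y. \]
A nondecreasing log-concave function of a concave function is log-concave, so the integrand is log-concave in $(y,p)$. Integrating out a variable preserves log-concavity \citep{prekopa}.
\end{proof}

We next describe the market with a unit mass of bidders and a mass $x_j$ of good $j$. Let $\Delta=\{x\in(0,\infty)^m:|x|<1\}$ and $x_0=1-|x|$. For $x$ in the closure $\overline\Delta$, define
\[ S(p)=\E\max_{0\le j\le m}(v_j-p_j),\qquad \Psi(x)=\inf_p\,\{S(p)+x\cdot p\}. \]
A price vector \emph{clears} $x$ if it attains the infimum. Such a vector is a supergradient of the concave function $\Psi$ at $x$. Since $\Psi$ is finite and upper semicontinuous on $\overline\Delta$, it is continuous along each segment there. Also $\Psi(0)=0$.

\begin{lemma}\label{lem:cont}
Let $x\in\Delta$.
\begin{enumerate}[label=(\alph*)]
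\item There is a greatest vector $P(x)$ that clears $x$, and $\|P(x)\|_\infty\le 2M/\min_{0\le j\le m}x_j$. For almost every $x$, no other vector clears $x$.
\item If $p$ clears some $x'\ge x$, then $p\le P(x)$. In particular, $P$ is nonincreasing. Moreover, $P(x^i)\to P(x)$ whenever $x^i\to x$ with $x^i\le x$.
\item If $F$ is tie-free, then $p$ clears $x'\in\overline\Delta$ if and only if $q(p)=x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $S(0)\le M$ and, with all indices running from $0$ to $m$,
\begin{equation}\label{eq:coercive}
S(p)+x\cdot p\ge -M+\sum_{j}x_j\big(p_j-\min_l p_l\big)\ge -M+\|p\|_\infty\min_j x_j.
\end{equation}
So the clearing vectors form a nonempty compact set and satisfy the stated bound. There is only one wherever $\Psi$ is differentiable, which is almost everywhere.

The function $S$ is submodular. If $p'$ clears $x$ and $p$ clears $x'\ge x$, then
\[ S(p\vee p')-S(p')+x\cdot(p\vee p'-p')\le S(p)-S(p\wedge p')+x'\cdot(p-p\wedge p')\le0, \]
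so $p\vee p'$ clears $x$. Taking $x'=x$ gives a greatest clearing vector, and taking $p'=P(x)$ gives the comparison in (b). For the limit in (b), we have $P(x^i)\ge P(x)$, while each limit point of $P(x^i)$ clears $x$ and so is at most $P(x)$. Part (c) holds because $S$ is convex, with gradient $-q$ when $F$ is tie-free.
\end{proof}

We write $Q\sim\Dir(k;k_0)$ if $(Q_1,\dots,Q_m,1-|Q|)$ is Dirichlet with parameters $(k_1,\dots,k_m,k_0)$. Then $Q=BD$ for independent $B\sim\Bet(K,k_0)$ and $D\sim\Dir(k)$. The vector $D$ lies in the set of \emph{supply mixes} $\Sigma=\{w\in(0,\infty)^m:|w|=1\}$.

The last lemma links the finite market to the continuum. For a tie-free problem in which each option has one unit, it is established in \citet[Section 2.1]{xu}. We need multiple units and ties, so we give a proof. It follows Xu's idea of computing moments by enlarging the sample.

\begin{lemma}\label{lem:dir}
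Let $n\ge K$ and $\bar p_j=W_n(k)-W_n(k-e_j)$. Then the vector $\bar p$ is distributed as $P(Q)$, where $Q\sim\Dir(k;n-K+1)$.
\end{lemma}
\begin{proof}
Put $\kappa_0=n-K+1$ and $\kappa_j=k_j$ for $j\ge1$, so that $|\kappa|=n+1$. Call $p$ a \emph{$\kappa$-center} if, for each nonempty $A\subseteq\{0,\dots,m\}$, at most $\sum_{j\in A}\kappa_j-1$ bidders have all their favorite options at $p$ in $A$. We claim that $\bar p$ is the unique $\kappa$-center.

For existence, consider
\[ \sum_{i=1}^n\max_{0\le j\le m}(V_{ij}-p_j)+\sum_{j=0}^m\Big(\kappa_j-\frac1{m+1}\Big)p_j. \]
This function is unchanged when a constant is added to $p_0,\dots,p_m$. As in \eqref{eq:coercive}, it has a minimizer with $p_0=0$. Its derivative there in the direction $\mathbf 1_A$ is nonnegative. So the number of bidders with all favorites in $A$ is strictly less than $\sum_{j\in A}\kappa_j$, as required.

For uniqueness, let $p$ be a $\kappa$-center and fix an option $l$. By Hall's theorem, the bidders can all be given favorite options with counts $\kappa-e_l$. This assignment is optimal for those counts, and its value is $\sum_i\max_j(V_{ij}-p_j)+\kappa\cdot p-p_l$. Comparing $l=0$ with $l=j$ gives $p_j=\bar p_j$.

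Now suppose that $F$ is tie-free, and draw $N$ further bidders. Let $a=(a_0,\dots,a_m)$ be nonnegative integers with $|a|=N$. Consider the event that, for each $j$, exactly $a_j$ new bidders have $j$ as their only favorite at $\bar p$. On this event, $\bar p$ is the $(\kappa+a)$-center of all $n+N$ bidders. At that center, at most $\kappa_j+a_j-1$ bidders have $j$ as their only favorite. Hence at most $\prod_j\binom{\kappa_j+a_j-1}{a_j}$ subsets of the enlarged sample can play the role of the new bidders in this event. By exchangeability,
\[ \frac{N!}{\prod_j a_j!}\,\E\prod_{j=0}^m q_j(\bar p)^{a_j}\le\binom{n+N}{N}^{-1}\prod_{j=0}^m\binom{\kappa_j+a_j-1}{a_j}. \]
Both sides sum to one over $a$, so equality holds. These are the Dirichlet moments, and therefore $q(\bar p)\sim\Dir(k;n-K+1)$. This law has a density, so Lemma~\ref{lem:cont}(a) and (c) give $\bar p=P(q(\bar p))$ almost surely.

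For general $F$, add independent noise, uniform on $[0,\varepsilon]^m$, to each value vector and let $\varepsilon\to0$. The perturbed $\bar p$ converges pointwise and the perturbed $S$ converges uniformly. By \eqref{eq:coercive}, the perturbed $P(x)$ converges at every $x$ with a unique clearing vector. The identity in law thus passes to the limit.
\end{proof}

\section{Main Result}

We fix the supply and let the number of bidders vary over $n>K$.

\begin{theorem}\label{thm:main}
For any supply vector $k$ and any good $j$:
\begin{enumerate}[label=(\alph*)]
\item If $F$ has regular demand, the expected price $\mu_{j,n}$ is nondecreasing and concave in $n>K$. Hence so is the expected revenue $R_n$.
\item If $F$ has log-concave demand, then even $(n+1)(\mu_{j,n+1}-\mu_{j,n})$ is nonincreasing in $n>K$. In addition, the distribution of each price $p_{j,n}$ has MHR.
\end{enumerate}
Both parts apply if $F$ has a log-concave density, and both apply if its coordinates are independent and continuous with MHR and MRHR.
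\end{theorem}

We derive this from a representation and a criterion that assume only integrability. For $w\in\Sigma$, let $G_{j,w}$ be the distribution of $P_j(Uw)$, where $U$ is uniform on $(0,1)$. Observe also that $P(w/s)$ is the price vector when the supply $w$ is sold to a mass $s>1$ of bidders.

\begin{theorem}\label{thm:char}
Let $F$ be any integrable distribution on $\R^m$ and fix a good $j$.
\begin{enumerate}[label=(\alph*)]
\item Draw $D\sim\Dir(k+e_j)$ and then an i.i.d.\ sample of size $n>K$ from $G_{j,D}$. Its $(K+1)^{\mathrm{th}}$ largest observation, $X_{n-K:n}$, has the same distribution as $p_{j,n}$.
\item The expected price $\mu_{j,n}$ is concave in $n>K$ for every $k$ if and only if $P_j(w/s)$ is concave in $s>1$ for every $w\in\Sigma$.
\item The expected revenue $R_n$ is concave in $n>K$ for every $k$ if and only if $w\cdot P(w/s)$ is concave in $s>1$ for every $w\in\Sigma$.
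\end{enumerate}
\end{theorem}

From here on, $B_n\sim\Bet(K+1,n-K)$ is independent of $D$. It is distributed as the $(K+1)^{\mathrm{th}}$ smallest of $n$ uniform variables.

\begin{proof}[Proof of Theorem~\ref{thm:char}(a)]
By \eqref{eq:price} and Lemma~\ref{lem:dir} with supply $k+e_j$,
\begin{equation}\label{eq:mix}
p_{j,n}\overset{d}{=}P_j(B_nD),\qquad D\sim\Dir(k+e_j).
\end{equation}
The map $t\mapsto P_j(tD)$ is nonincreasing. It therefore sends the $(K+1)^{\mathrm{th}}$ smallest of $n$ uniform variables to the $(K+1)^{\mathrm{th}}$ largest of $n$ draws from $G_{j,D}$.
\end{proof}

The density of $\Dir(k+e_j)$ with respect to $\Dir(k)$ is $Kw_j/k_j$. Summing over goods in \eqref{eq:mix} thus gives
\begin{equation}\label{eq:rev}
R_n=K\,\E\,\pi_D(B_n),\qquad\text{where }D\sim\Dir(k)\text{ and }\pi_w(t)=w\cdot P(tw).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:char}(b) and (c)]
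For sufficiency, take independent standard exponential variables $Z_1,Z_2,\dots$ and an independent gamma variable $\Gamma$ of shape $K+1$. Put
\[ s=1+\frac{Z_1+\dots+Z_{n-K}}{\Gamma},\qquad a=\frac{Z_{n-K+1}}{\Gamma},\qquad b=\frac{Z_{n-K+2}}{\Gamma}. \]
Then $s$ is distributed as $1/B_n$, both $s+a$ and $s+b$ as $1/B_{n+1}$, and $s+a+b$ as $1/B_{n+2}$. A concave function $g$ satisfies
\[ g(s+a+b)-g(s+a)-g(s+b)+g(s)\le0. \]
Apply this to $g(s)=P_j(D/s)$ in \eqref{eq:mix}, or to $g(s)=\pi_D(1/s)$ in \eqref{eq:rev}, and take expectations. Each term is integrable because the prices are.

For necessity, fix $w\in\Sigma$ and $s>1$. For large $N$, take $k_l=\lfloor(N-N^{2/3})w_l\rfloor$ and $n=\lfloor Ns\rfloor$. The vector $Q=B_nD$ in \eqref{eq:mix} has mean $(1-N^{-1/3})w/s+O(1/N)$, and its coordinates have variance $O(1/N)$. So $Q\to w/s$ in probability, and $Q\le w/s$ with probability tending to one. By Lemma~\ref{lem:cont}(b), $P(Q)\to P(w/s)$ in probability.

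All parameters of $Q$ are of order $N$, so $\E Q_l^{-2}$ stays bounded for $0\le l\le m$. The bound in Lemma~\ref{lem:cont}(a) then gives uniform integrability. Hence
\[ \mu_{j,n}\to P_j(w/s)\qquad\text{and}\qquad R_n/N\to w\cdot P(w/s). \]
The supplies used here do not depend on $s$, so concavity in $n$ passes to concavity in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Monotonicity follows from Theorem~\ref{thm:char}(a). For concavity, fix $w\in\Sigma$, $s_0,s_1>1$ and $\lambda\in[0,1]$, and set
\[ s=(1-\lambda)s_0+\lambda s_1,\qquad p=(1-\lambda)P(w/s_0)+\lambda P(w/s_1). \]
By Lemma~\ref{lem:cont}(c) and regularity, $1/q_l(p)\le s/w_l$ for every good $l$. Thus $p$ clears $q(p)\ge w/s$, and Lemma~\ref{lem:cont}(b) gives $p\le P(w/s)$. Every coordinate of $P(w/s)$ is therefore concave in $s$, and Theorem~\ref{thm:char}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
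Write $e^y=(e^{y_1},\dots,e^{y_m})$. If $p=(1-\lambda)P(e^{y})+\lambda P(e^{y'})$, log-concavity gives $q(p)\ge e^{(1-\lambda)y+\lambda y'}$. By Lemma~\ref{lem:cont}(b),
\begin{equation}\label{eq:logconc}
y\mapsto P_j(e^y)\text{ is concave on the convex set }\{y:e^y\in\Delta\}.
\end{equation}
In particular, $g(u)=P_j(e^{-u}D)$ is nondecreasing and concave in $u>0$. Let $Y_n=-\log B_n$. Multiplying $B_n$ by an independent $\Bet(n+1,1)$ variable produces a copy of $B_{n+1}$. So we may take $Y_{n+1}=Y_n+Z/(n+1)$, with $Z$ an independent standard exponential. Integration by parts in $Z$ gives
\[ (n+1)(\mu_{j,n+1}-\mu_{j,n})=\E\,g'(Y_{n+1}). \]
The right side is nonincreasing in $n$, since $g'$ is nonincreasing and $Y_n$ increases.

For the last claim, let $Q\sim\Dir(k+e_j;n-K)$. The density of $\log Q$ is proportional to $e^{(k+e_j)\cdot y}(1-|e^y|)^{n-K-1}$, which is log-concave. By \eqref{eq:logconc}, the set $\{(y,z):P_j(e^y)>z\}$ is convex. Integrating out $y$ shows that $\Pr(p_{j,n}>z)$ is log-concave in $z$.
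\end{proof}

\begin{remark}
Taking $v$ to be the negative of a cost vector covers the procurement of $K$ tasks from $n>K$ suppliers who can each perform one. If costs have a log-concave density, the expected payment for each task is nonincreasing and convex in $n$. For $m=1$, the negative of a cost has MHR exactly when the cost has MRHR. Theorem~\ref{thm:main} therefore contains both parts of Theorem~1 of \cite{watt} for the second and later order statistics.
\end{remark}

Since MHR is enough for a seller of one good, one might expect to drop MRHR when values are independent. The necessity half of Theorem~\ref{thm:char} shows that this is impossible. It also shows that the exponent in Lemma~\ref{lem:demand}(c) is the exact threshold for concavity.

\begin{proposition}\label{prop:sharp}
In each of the following classes there are a distribution of nonnegative values and a supply vector for which $R_n$ is not concave on $n>K$.
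\begin{enumerate}[label=(\alph*)]
\item There are two goods, whose values are i.i.d.\ from a continuous MHR distribution with compact support.
\item For any given $m\ge1$ and $\gamma>1/(m+1)$, the value vector has a compactly supported density $f$ with $f^{-\gamma}$ convex.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of (a)]
Let $\bar z=3+\log2$. Let $G$ have hazard rate $1$ on $[0,3)$ and $2$ on $[3,\bar z)$, with its remaining mass $\omega>0$ at $\bar z$. Write $f$ for its density on $[0,\bar z)$. Draw $v_1,v_2$ independently from $G$. We will remove the atom at the end.

Consider prices near $p^*=(\log4,\log2)$ and put $\delta=p_1-p_2$. Ties have probability zero at these prices, so $\nabla S=-q$, where
\[ q_1=\int_{p_1}^{\bar z}f(z)G(z-\delta)\dd z+\omega G(\bar z-\delta),\qquad q_1+q_2=1-G(p_1)G(p_2). \]
Off the line $\delta=\log 2$, the Jacobian of $q$ is $-H$, where
\[ H=\begin{pmatrix}a_1+a&-a\\-a&a_2+a\end{pmatrix},\qquad a=\int_{p_1}^{\bar z}f(z)f(z-\delta)\dd z+\omega f(\bar z-\delta), \]
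with $a_1=f(p_1)G(p_2)$ and $a_2=f(p_2)G(p_1)$. From each side of the line, $q$ extends to a $C^1$ map near $p^*$. Because $f$ jumps up at $3$, the limit of $a$ at $p^*$ is strictly larger from the side $\delta<\log2$.

Let $x=q(p^*)$. At $p^*$ we have $a_1=1/8$, $a_2=3/8$ and $x_1+x_2=5/8$. Moreover,
\[ x_1\ge\int_{\log4}^3e^{-z}(1-2e^{-z})\dd z+e^{-3}(1-2e^{-3})=\frac3{16}-e^{-6}>\frac5{32}. \]
For every $a\ge0$, the vector $\zeta=H^{-1}x$ therefore satisfies
\[ \zeta_1-\zeta_2=\frac{a_2x_1-a_1x_2}{\det H}>0,\qquad \frac{\partial}{\partial a}\,x^{\top}H^{-1}x=-(\zeta_1-\zeta_2)^2<0. \]

Apply the inverse function theorem to each extension of $q$. Each gives a solution of $q(p)=tx$ with derivative $-\zeta$ at $t=1$, along which $\delta$ decreases. So the true demand is matched on the side $\delta>\log2$ for $t$ just below $1$, and on the side $\delta<\log 2$ for $t$ just above $1$. These solutions equal $P(tx)$, since $S$ is convex and is strictly convex near $p^*$. The slope of $x\cdot P(tx)$ is $-x^\top H^{-1}x$, which jumps upward at $t=1$. This convex kink persists under the change of variable $s=1/(t|x|)$. The criterion of Theorem~\ref{thm:char}(c) thus fails at $w=x/|x|$, and some second difference of $R_n$ is strictly positive for some $k$.

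Finally, spread the atom uniformly over $[\bar z,\bar z+\varepsilon]$. For $\varepsilon\le1/2$ the new distribution is continuous and has MHR. Each value moves by at most $\varepsilon$, so by \eqref{eq:price} the second difference stays positive for small $\varepsilon$.
\end{proof}
\begin{proof}[Proof of (b)]
Choose $\alpha\in(0,1)$ with $\gamma(m+\alpha)\ge1$. Let $f$ be proportional to $(1+|v|)^{-m-\alpha}$ on $[0,T]^m$, so that $f^{-\gamma}$ is convex. For $w=(1/m,\dots,1/m)$, symmetry implies that all coordinates of $P(w/s)$ equal the number $z_T(s)$ with $\Pr(\max_jv_j>z_T(s))=1/s$.

As $T\to\infty$, $z_T(s)$ converges to the corresponding quantile $z_\infty(s)$ of the untruncated distribution. There $\Pr(v_1>z)=(1+z)^{-\alpha}$, so $z_\infty(s)\ge s^{1/\alpha}-1$. A finite concave function cannot grow this fast. Hence $z_T$ is not concave for large $T$, and Theorem~\ref{thm:char}(c) applies.
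\end{proof}

\section{Auction Application}\label{sec:app}

In this section values are nonnegative. As in \cite{watt}, suppose first that the seller must spend $c(n)$ to recruit $n>K$ bidders.

\begin{proposition}\label{prop:entry}
Suppose that $F$ has regular demand and that $c$ is convex with $c(n)\to\infty$. Then $R_n-c(n)$ is concave on $n>K$. It is maximized at the first $n$ with $R_{n+1}-R_n\le c(n+1)-c(n)$, and such an $n$ exists.
\end{proposition}
\begin{proof}
Concavity follows from Theorem~\ref{thm:main}(a). Integrability gives $R_n\le K\,\E\max_i\|V_i\|_\infty=o(n)$, whereas $c$ eventually grows at least linearly.
\end{proof}

Now let the seller set reserves $r\in[0,\infty)^m$. That is, she runs the VCG auction as though each unsold unit of good $j$ were worth $r_j$ to her. Write $R^r_n$ for the expected total payment. For a single unit, the condition below is the one in Proposition~2 of \cite{watt}. With several goods it involves only the marginal distributions.

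\begin{proposition}\label{prop:reserve}
Suppose that values are nonnegative and $F$ has log-concave demand. Then $R^r_n$ is nondecreasing in $n>K$. Moreover, $R^r_{n+1}-2R^r_n+R^r_{n-1}\le0$ at every $n\ge K+2$ such that
\[ F_j(r_j)\le1-\frac{2K}{n}\qquad\text{for all }j. \]
\end{proposition}

We need some notation. Fix $w\in\Sigma$, write $\pi=\pi_w$ as in \eqref{eq:rev}, and put $\eta(t)=-t\pi'(t)$, using right derivatives. By \eqref{eq:logconc}, $\eta$ is nonnegative and nondecreasing. Consequently, on any interval,
\begin{equation}\label{eq:sc}
\int\eta\,\varphi\ge0\quad\text{if $\varphi$ is first nonpositive, then nonnegative, and }\int\varphi\ge0.
\end{equation}
Indeed, $\eta\varphi\ge\eta(t_0)\varphi$ if the sign changes at $t_0$. This is the form of the lemma of \cite{bp} used in \cite{watt}. We also set
\[ b_n(t)=\binom nKt^K(1-t)^{n-K},\qquad T_n(t)=\Pr(B_n>t)=\Pr\big(\mathrm{Bin}(n,t)\le K\big). \]
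These satisfy
\begin{equation}\label{eq:binom}
T_n-T_{n+1}=t\,b_n,\qquad b_n-b_{n-1}=\frac tn\,b_n',\qquad\int_0^1b_n=\frac1{n+1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:reserve}]
Fix a bidder. The optimal total value of the seller and the other $n-1\ge K$ bidders equals $W_{n-1}$ computed from the values $V_i\vee r$. The fixed bidder therefore buys her favorite option at the prices $\bar p$ of Lemma~\ref{lem:dir} for this modified sample. Let $\widetilde P$ be the continuum price map for $v\vee r$. Then
\[ R_n^r=n\,\E\big[\widetilde P(Q)\cdot q(\widetilde P(Q))\big],\qquad Q\sim\Dir(k;n-K), \]
where $q$ is still the demand under $F$. The density of $B_n$ with respect to $\Bet(K,n-K)$ is $nt/K$, so
\begin{equation}\label{eq:revr}
R^r_n=K\,\E\,\tilde\pi_D(B_n),\qquad\text{where }D\sim\Dir(k)\text{ and }\tilde\pi_w(t)=\frac{\widetilde P(tw)\cdot q(\widetilde P(tw))}{t}.
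\end{equation}

We first describe $\widetilde P(x)$. If $p_j<r_j$ for some $j$, every modified bidder strictly prefers buying to not buying. A small rise in all prices then lowers the objective that defines clearing, because $|x|<1$. For $p\ge r$, the modified and original functions $S$ agree. So $\widetilde P(x)$ is the greatest minimizer of $S(p)+x\cdot p$ over $p\ge r$, and
\begin{equation}\label{eq:kkt}
q_j(\widetilde P(x))\le x_j,\quad\text{with equality if }\widetilde P_j(x)>r_j.
\end{equation}

Fix $w$ and write $\tilde\pi=\tilde\pi_w$. We claim that $\tilde\pi$ is nonincreasing. The price $\widetilde P_j(tw)$ is nonnegative and nonincreasing. The ratio $q_j(\widetilde P(tw))/t$ takes its largest possible value, $w_j$, while that price exceeds $r_j$. Once the price reaches $r_j$ it stays there while the other prices weakly fall, so $q_j$ weakly falls. This proves the claim. Since $B_n$ is stochastically decreasing, $R_n^r$ is nondecreasing.

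Now assume the condition on $r$ and put $\tau=2K/n$. For $t<\tau$ we have $P(tw)\ge r$. Otherwise, for some $j$, every bidder with $v_j>r_j$ would buy something at $P(tw)$, giving $t\ge1-F_j(r_j)\ge\tau$. Hence $\tilde\pi=\pi$ on $(0,\tau)$.

Let $\nu=-\mathrm d\tilde\pi$, a nonnegative measure. By \eqref{eq:binom}, $\E\tilde\pi(B_{n+1})-\E\tilde\pi(B_n)=\int t\,b_n\dd\nu$. The second difference of $\E\tilde\pi(B_n)$ is therefore
\[ \frac1n\int_0^1t^2b_n'(t)\dd\nu(t)\le\frac1n\int_0^\tau t\,b_n'(t)\,\eta(t)\dd t, \]
because $b_n'$ is positive before $K/n$ and negative after it. By \eqref{eq:sc} with $\varphi=-tb_n'$, it remains to show that $\int_0^\tau b_n\ge\tau b_n(\tau)$. This is clear if $\tau=1$. If $\tau<1$, Jensen's inequality and concavity of the logarithm give
\[ \log\int_0^1\frac{b_n(\tau u)}{b_n(\tau)}\dd u\ge-K+(n-K)\int_0^1\log\frac{1-\tau u}{1-\tau}\dd u\ge-K+\frac{n-K}2\log\frac1{1-\tau}. \]
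The right side is nonnegative, since $\log\frac1{1-\tau}\ge\frac{2\tau}{2-\tau}=\frac{2K}{n-K}$. Averaging over $w$ completes the proof.
\end{proof}

Our last result compares recruiting bidders with setting reserves. For identical units and regular values, \cite{bk} show that $K$ extra bidders are worth at least as much as an optimal mechanism, and \cite{bfl} reduce this number under stronger distributional assumptions. The extensions to different goods by \cite{rty} and \cite{eden} assume independence across goods. We allow correlation. In exchange we use a narrower benchmark, namely the VCG auction with the best reserves.

\begin{theorem}\label{thm:bk}
Suppose that values are nonnegative and $F$ has log-concave demand. For every supply vector, every $n>K$ and every reserve vector $r$:
\begin{enumerate}[label=(\alph*)]
\item $R_{n+2K+1}\ge R_n^r$.
\item $R_{n+2}\ge R_n^r$ if $n\ge6K+5$.
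\end{enumerate}
\end{theorem}

The proof rests on a bound for the gain from withholding supply in the continuum.

\begin{lemma}\label{lem:gain}
Under the assumptions of Theorem~\ref{thm:bk}, for every $w\in\Sigma$ and $t\in(0,1)$,
\[ \tilde\pi(t)-\pi(t)\le\mathbf 1\{t>1/e\}\int_0^t\eta(u)\dd u. \]
\end{lemma}
\begin{proof}
Let $p=\widetilde P(tw)$ and $\xi=q(p)/t$. Then $\tilde\pi(t)=p\cdot\xi$ and $0\le\xi\le w$ by \eqref{eq:kkt}. By Lemma~\ref{lem:cont}(c), $p$ clears $t\xi$ in the original continuum market. For $y>0$, define
\[ g(y)=e^y\big[\Psi(e^{-y}w)-\Psi(e^{-y}\xi)\big]=\int_0^1(w-\xi)\cdot P\big(e^{-y}(\xi+\sigma(w-\xi))\big)\dd\sigma. \]
We have $P\ge0$ on $\Delta$, since at a negative price every bidder would buy something. Together with \eqref{eq:logconc}, this shows that $g$ is nonnegative and concave. Its right derivative therefore satisfies $g'(y)\le g(y)/y$.

Now put $y=-\log t$. Since $p$ is a supergradient of $\Psi$ at $t\xi$, the number $p\cdot\xi$ is at most the left derivative at $u=t$ of
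\[ \Psi(u\xi)=\Psi(uw)-u\,g(-\log u). \]
That derivative is $\pi(t)-g(y)+g'(y)$, so
\begin{equation}\label{eq:first}
\tilde\pi(t)-\pi(t)\le(1/y-1)\,g(y).
\end{equation}
This proves the lemma for $t\le1/e$.

For a second bound, $S(p)\ge0$ gives $t\,p\cdot\xi\le\Psi(t\xi)=\Psi(tw)-tg(y)$. Also $\Psi(tw)=\int_0^t\pi=t\pi(t)+\int_0^t\eta$. Hence
\begin{equation}\label{eq:second}
\tilde\pi(t)-\pi(t)\le\frac1t\int_0^t\eta-g(y).
\end{equation}
For $t>1/e$, multiply \eqref{eq:first} by $y$ and \eqref{eq:second} by $1-y$, and add. The terms in $g$ cancel, and $1-y\le e^{-y}=t$ gives the claim.
\end{proof}

For $N>n$, Lemma~\ref{lem:gain} and \eqref{eq:binom} give
\begin{equation}\label{eq:compare}
\E\pi(B_N)-\E\tilde\pi(B_n)\ge\int_0^1\eta(t)\Big[\sum_{i=n}^{N-1}b_i(t)-T_n\big(t\vee e^{-1}\big)\Big]\dd t.
\end{equation}
By \eqref{eq:rev} and \eqref{eq:revr}, it is enough to show that this integral is nonnegative for every $w$.

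\begin{proof}[Proof of Theorem~\ref{thm:bk}(a)]
Let $N=n+2K+1$. The bracket in \eqref{eq:compare} is at least
\[ \varphi(t)=\sum_{i=n}^{N-1}b_i(t)-T_n(t)=\frac{(1-t)T_n(t)-T_N(t)}{t}. \]
Both terms in the numerator are probabilities of events concerning $N$ independent trials with success probability $t$. The second event is that at most $K$ trials succeed. Conditioning on the number of successes gives
\[ t\varphi(t)=\sum_{i=0}^N\theta_i\,t^i(1-t)^{N-i},\qquad\theta_i\le0\text{ for }i\le K,\quad\theta_i\ge0\text{ for }i>K. \]
After division by $t^K(1-t)^{N-K}$, every term is nondecreasing in $t$. So $\varphi$ has the sign pattern in \eqref{eq:sc}. By the inequality of arithmetic and harmonic means,
\[ \int_0^1\varphi=\sum_{i=n+1}^{N}\frac1i-\frac{K+1}{n+1}\ge\frac{2K+1}{n+K+1}-\frac{K+1}{n+1}=\frac{K(n-K)}{(n+K+1)(n+1)}>0. \]
Now \eqref{eq:sc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bk}(b)]
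Let $N=n+2$ and let $\varphi$ be the bracket in \eqref{eq:compare}. For $t\ge1/e$, put
\[ \rho=\frac{K(1-t)}{(n-K+1)t}\le\frac{e-1}5<\frac12. \]
Comparing consecutive binomial probabilities gives $T_n\le b_n/(1-\rho)\le(1+2\rho)b_n$. On the other hand, $b_{n+1}/b_n=\rho(n+1)t/K\ge2\rho$. So $\varphi\ge0$ on $[1/e,1)$.

On $(0,1/e]$, $\varphi$ is $b_n+b_{n+1}$ minus a constant. The function $b_n+b_{n+1}$ is log-concave, being $b_n$ times a positive affine function. The part of $(0,1/e]$ on which $\varphi\ge0$ is thus an interval containing $1/e$, and $\varphi$ again has the sign pattern in \eqref{eq:sc}.

Finally, let $\beta=\E B_n=(K+1)/(n+1)\le1/6$. Since $t/(t-\beta)^2$ decreases for $t>\beta$,
\[ \int_0^1T_n(t\vee e^{-1})\dd t=\E\big[B_n\mathbf 1\{B_n>1/e\}\big]\le\frac{e^{-1}}{(e^{-1}-\beta)^2}\cdot\frac{\beta(1-\beta)}{n+2}<\frac2{n+2}. \]
As $\int_0^1(b_n+b_{n+1})>2/(n+2)$, we have $\int_0^1\varphi>0$, and \eqref{eq:sc} applies.
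\end{proof}

\begin{remark}
The linear dependence on $K$ in (a) is necessary. With one good and standard exponential values, $R_N=K\sum_{i=K+1}^N1/i\le N-K$, whereas a reserve of $1$ earns at least $K/e$ from $K+1$ bidders. We do not claim that the constants in Theorem~\ref{thm:bk} are optimal.
\end{remark}

\end{document}
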